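# The Worst-Case Price of Uniformity in Bandwidth for Local Empirical Processes Involving Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Berrahou, Bouzebda and Douge proved a moderate deviation principle for kernel-type estimators with a functional covariate, uniformly in the location and in the bandwidth, under Vapnik–Červonenkis and entropy conditions. We determine how much of the uniformity in bandwidth survives without such conditions. We assume bounded responses, a monotone kernel, bounds on the mass of balls and annuli, and a local sample size of at least $\log n$. If the standardized uniform error has mean at most $a\ge1$ at each bandwidth, we show that its supremum over the bandwidths has mean at most $a\{(\log^*n-\log^*a)_++C\}$, where $\log^*$ is the inverse of the tower function. The fixed-bandwidth and uniform-in-bandwidth principles are therefore equivalent at every speed that dominates some iterated logarithm of $n$. An example in Hilbert space shows that the factor is sharp, leading constant included, and that the equivalence can fail at every other nondecreasing speed. We also show that the best constant in Lévy's maximal inequality, in expectation form, for an arbitrary family of rearrangements of $n$ random signs is $\log^*n-\log^*\log^*n+O(1)$.

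## 1. INTRODUCTION

Kernel smoothing needs only a notion of distance between covariates, which explains its popularity when the covariates are curves; see [6]. In that setting the accuracy of a kernel estimator is governed by the local sample size $n\phi(h)$, where $\phi(h)$ is the order of the probability of a ball of radius $h$. Along one deterministic sequence of bandwidths, large deviations were studied by Louani and Ould Maouloud [13], and moderate deviations by Liu and Zhao [12].

Bandwidths are in practice computed from the data, so one wants results that hold for all $h$ in an interval at once. This approach goes back to Einmahl and Mason [5]; see [16] for exact rates, [7] for functional covariates and [14] for recent non-asymptotic bounds. Berrahou, Bouzebda and Douge [2] carried it over to moderate deviations. Their Theorem 3.3 is uniform in the location $x$, the response function $l$ and the bandwidth $h$. It requires the kernels indexed jointly by $(x,h)$ to form a class of Vapnik–Červonenkis (VC) type, the set of locations to have polynomial entropy, and the speed to dominate $\log(1/\phi(h))$.

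All these uniform results rest on an entropy condition for a class in which $h$ is a free parameter. For balls in a function space such a condition is restrictive. We ask whether it can be replaced by an obviously necessary hypothesis, namely the validity of the result along every deterministic sequence of bandwidths. In a general metric space, balls of different radii need not resemble each other, so this is not automatic. Discretizing $h$ and applying Talagrand's inequality answers the question only for speeds much larger than $\log n$.

We show that the replacement is legitimate down to any fixed iterate of the logarithm, and in general no further. Behind this threshold is a maximal inequality with a factor $\log^*n$, and an example in which this factor is attained. We know of no earlier result of either kind. The tools are classical: the reduction of moderate deviations to convergence in probability [1, 9, 17], concentration [8], majorizing measures [15], and Lindeberg's method applied to a smoothed maximum [4].

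Section 2 introduces the notation, and Section 3 contains the main results. Section 4 applies them to kernel regression, nearest neighbours and Lévy's inequality. Section 5 lists what remains open. The proofs occupy Sections 6 and 7, and the published results they use are recalled in Appendix A.

## 2. THE GENERAL PROCESS

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X$ takes values in a semi-metric space $(\mathcal E,d)$. Let $\mathcal J\subset\mathcal E$ and let $\mathcal L$ be a class of measurable functions. We take both countable, which covers the pointwise measurable case in the usual way. Put
$$F_x(u)=\mathbb P(d(x,X)\le u),\qquad \Delta_i(x,h)=K(d(x,X_i)/h),\qquad \mathcal M_{x,l}(y)=c_l(x)l(y)+d_l(x),$$
where $c_l$ and $d_l$ are real functions. The process studied in [2] is
$$W_n(x,l,h)=\frac1{n\mathbb E\Delta_1(x,h)}\sum_{i=1}^n\Big\{\mathcal M_{x,l}(Y_i)\Delta_i(x,h)-\mathbb E\big[\mathcal M_{x,l}(Y_i)\Delta_i(x,h)\big]\Big\}.$$
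For a set $\mathcal I$ of bandwidths, $\|W_n\|_{\mathcal I}$ is the supremum of $|W_n|$ over $\mathcal J\times\mathcal L\times\mathcal I$. Consider an interval $\mathcal H_n=[h_n,h_n']$ and set $N=N_n=n\phi(h_n)$, with $\phi$ as in (H2) below. We compare
$$a_n=\sqrt N\sup_{h\in\mathcal H_n}\mathbb E\|W_n\|_{\{h\}}\qquad\text{and}\qquad b_n=\sqrt N\,\mathbb E\|W_n\|_{\mathcal H_n}.$$

A *speed* is a sequence $v_n\to\infty$ with $v_n=o(N_n)$. Write $w_n=(N_n/v_n)^{1/2}$. Given intervals $\mathcal I_n\subset\mathcal H_n$, possibly reduced to points, let $\sigma_n^2$ be the supremum of $N\operatorname{Var}W_n$ over $\mathcal J\times\mathcal L\times\mathcal I_n$. We say that the moderate deviation principle (MDP) holds on $(\mathcal I_n)$ if, along every subsequence on which $\sigma_n^2$ has a limit $\sigma^2$,
$$\frac1{v_n}\log\mathbb P\big(w_n\|W_n\|_{\mathcal I_n}>\lambda\big)\longrightarrow-\frac{\lambda^2}{2\sigma^2}\qquad\text{for all }\lambda>0.\tag{2.1}$$
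The limit is read as $-\infty$ if $\sigma=0$. The *uniform-in-bandwidth MDP* is the MDP on $(\mathcal H_n)$; this is the form of the conclusion of [2, Theorem 3.3]. The *fixed-bandwidth MDP* means that the MDP holds on $(\{\tilde h_n\})$ for every deterministic sequence $\tilde h_n\in\mathcal H_n$.

Let $\log_k$ be the $k$-fold iterated logarithm, let $\log^*y$ be the least $k\ge0$ with $\log_ky\le1$, and put
$$\Lambda(y,a)=(\log^*y-\log^*a)_+.$$
We have $\log^*e^y=1+\log^*y$ for $y>0$. Replacing $y\ge1$ by a fixed positive power or multiple changes $\log^*y$ by a bounded amount. The sequence $\Lambda(n,v_n)$ is bounded if and only if
$$\text{there is }k\text{ such that }v_n\ge\log_kn\text{ for all large }n.\tag{2.2}$$

## 3. MAIN RESULTS

We work under three assumptions.

**(H1)** The kernel $K$ is continuous and nonincreasing on $[0,1]$, vanishes elsewhere, and $K(1)>0$.

**(H2)** There are $h_0>0$, $A\ge1$ and a continuous nondecreasing function $\phi$, vanishing exactly at $0$, such that for $x\in\mathcal J$ and $0\le u\le u'\le h_0$,
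$$A^{-1}\phi(u)\le F_x(u)\le A\phi(u),\qquad F_x(u')-F_x(u)\le A\{\phi(u')-\phi(u)\}.$$

**(H3)** $|\mathcal M_{x,l}|\le A$ for all $x$ and $l$, $\mathcal H_n\subset(0,h_0]$, and $N_n\ge\log n\ge1$.

### Discussion of Assumptions

There is no entropy condition on $\mathcal J$, on $\mathcal L$ or on the kernels, and no bound on $h_n'/h_n$. The bound $N_n\ge\log n$ follows for large $n$ from the speed conditions of [2].

Assumption (H2) is not comparable with the small ball assumption of [2]. It controls annuli, but it does not require regular variation of $\phi$. It holds with $\phi(u)=u^p$ if $X$ has a density on $\mathbb R^p$ that is bounded above and below on a uniform neighbourhood of $\mathcal J$.

It also holds with $\phi=F_0$ if $X$ is a centred Gaussian element of a separable Banach space, $-\log F_0(u)\asymp u^{-\alpha}$ for some $\alpha>0$, and $\mathcal J$ is bounded in the Cameron–Martin space. Indeed, $F_x$ is then log-concave and $F_x\asymp F_0$ uniformly on $\mathcal J$; see [3, 11]. Concavity gives $(\log F_x)'(u)\asymp u^{-\alpha-1}$, whence $F_x'\le AF_0'$ almost everywhere near $0$. This covers Brownian and fractional Brownian curves, which the condition $\tau_0(\vartheta_1/\vartheta_2)>0$ of [2] excludes.

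**Theorem 3.1.** *Under* (H1)–(H3) *there is a constant $C$, depending only on $A$ and $K$, such that*
$$b_n\le a\{\Lambda(n,a)+C\}\qquad\text{for every }a\ge\max(1,a_n).$$

**Theorem 3.2.** *Assume* (H1)–(H3). *The fixed-bandwidth MDP at speed $v_n$ implies the uniform-in-bandwidth MDP at speed $v_n\{1+\Lambda(n,v_n)\}^2$. If* (2.2) *holds, the two principles at speed $v_n$ are equivalent.*

The next theorem is the lower bound. It shows that neither the factor in Theorem 3.1 nor condition (2.2) can be improved.

**Theorem 3.3.** *Let $0<\kappa<1$ and $\vartheta>1$. Let $v_n\to\infty$ be a nondecreasing sequence with $v_n=o(n^\kappa)$ that violates* (2.2). *Take $K=\mathbb 1_{[0,1]}$ and $\mathcal M_{x,l}(Y)=\operatorname{sign}Y$, with $Y$ uniform on $[-1,1]$ and independent of $X$.*

*There are a bounded random element $X$ of a separable Hilbert space and a compact set $\mathcal J$ such that all the functions $F_x$, $x\in\mathcal J$, equal one continuous function $\phi$ vanishing exactly at $0$, and the following holds. Let $h_n$ be the least solution of $n\phi(h_n)=n^\kappa$, and let $\mathcal H_n=[h_n,\vartheta h_n]$. Then:*

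(i) *the fixed-bandwidth MDP holds at speed $v_n$;*

(ii) *along a subsequence, $w_n\|W_n\|_{\mathcal H_n}\to\infty$ in probability, so the uniform-in-bandwidth MDP fails;*

(iii) *along the same subsequence, $a_n\to\infty$, $\Lambda(n,a_n)=\Lambda(n,v_n)+O(1)\to\infty$, and $b_n\sim a_n\Lambda(n,a_n)$.*

The three theorems are proved in Section 6.

**Remark 3.1.** The choice $v_n=\log^*n$ gives $b_n\sim a_n\log^*n$ along a subsequence.

**Remark 3.2.** The proof shows that the explosion in (ii) is caused by bandwidths with $h/h_n\to1$ and $\phi(h)/\phi(h_n)\to1$. So a data-driven bandwidth can destroy the MDP even if it is equivalent to $h_n$ in both senses. The example does not contradict [2], whose entropy conditions it is not required to satisfy.

## 4. APPLICATIONS

### 4.1. The Kernel Regression Function Estimate

Let $r^l(x)=\mathbb E(l(Y)\mid X=x)$ and $\widehat r^{\,l}_n(x,h)=\sum_il(Y_i)\Delta_i(x,h)/\sum_i\Delta_i(x,h)$, with $0/0=0$. Define $W_n$ with $\mathcal M_{x,l}=l-r^l(x)$, and let $W_n^0$ be the process with $\mathcal M\equiv1$. The bias term is $B_n=\mathbb E[\mathcal M_{x,l}(Y_1)\Delta_1]/\mathbb E\Delta_1$.

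**Corollary 4.1.** *Assume* (H1)–(H3), (2.2) *and $w_n\|B_n\|_{\mathcal H_n}\to0$. Suppose that $W_n$ satisfies the fixed-bandwidth MDP, and that $\|W^0_n\|_{\{\tilde h_n\}}\to0$ in probability for every deterministic $\tilde h_n\in\mathcal H_n$. Then* (2.1) *holds on $(\mathcal H_n)$ with $\widehat r^{\,l}_n-r^l$ in place of $W_n$ and the same $\sigma^2$.*

*For the design of Theorem* 3.3, *the estimator satisfies* (2.1) *along every deterministic sequence $\tilde h_n\in\mathcal H_n$, but not on $(\mathcal H_n)$.*

### 4.2. Nearest Neighbours and Lévy's Inequality

Remark 4.2 of [2] asks about the nearest neighbour version of the process. There, no assumption on the design is needed. Given the $X_i$, each location orders the sample by distance, and the bandwidth becomes the length of an initial segment. Every family of orderings occurs: take the basis vectors $e_1,\dots,e_n$ of $\mathbb R^n$ as data and the points $-\sum_jje_{\pi(j)}$ as locations.

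Let $\varepsilon_i$ be independent symmetric signs, put $S^\pi_k=\sum_{j\le k}\varepsilon_{\pi(j)}$, and define
$$\Gamma_n=\max_\Pi\frac{\mathbb E\max_{k\le n}\max_{\pi\in\Pi}|S_k^\pi|}{\max_{k\le n}\mathbb E\max_{\pi\in\Pi}|S^\pi_k|},$$
where $\Pi$ ranges over the nonempty sets of permutations of $\{1,\dots,n\}$. For a single permutation, Lévy's inequality bounds the ratio by $2$.

**Theorem 4.2.** $\Gamma_n=\log^*n-\log^*\log^*n+O(1)$.

**Remark 4.1.** The bound of Theorem 3.1 also holds for the $k$-nearest neighbour estimator with uniformly bounded $\mathcal L$, centred and with expectations taken conditionally on an arbitrary design. For $k_0\le k\le\min(k_0^2,n)$ and standardization by $\sqrt{k_0}$, it follows from Proposition 6.3 with $N=k_0$ and $s=k_0/k$. Indeed, the weight vectors for $k<k'$ are at squared distance $1/k-1/k'$.

## 5. CONCLUSIONS

Under (H1)–(H3), uniformity in bandwidth needs no VC or entropy condition of its own at any speed satisfying (2.2). These speeds include all those allowed in [2] as soon as $\phi(h_n)\le1/\log_kn$ for some $k$. Below (2.2), the uniformity has a price, whose worst case we have determined.

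Our results concern the supremum of the process and bounded responses. The design of Theorem 3.3 is built for the purpose, and we do not know whether a Gaussian design can behave in the same way. Unbounded responses and dependent observations also remain open.

## 6. PROOFS

The letter $C$ denotes constants that may change from line to line. For a finite subset $T$ of a Hilbert space, put $\gamma(T)=\mathbb E\max_{f\in T}G(f)$, where $G$ is the isonormal Gaussian process. The lemmas of this section are proved in Section 7.

**Lemma 6.1.** *Let $(Z^1,\dots,Z^M)$ be a sum of independent centred random vectors with coordinates bounded by $\beta$, and let $\operatorname{Var}Z^k\le V$. Regarding the $Z^k$ as points of $L^2(\mathbb P)$,*
$$\big|\mathbb E\max_kZ^k-\gamma(\{Z^1,\dots,Z^M\})\big|\le C\big(M\beta V\log^2(2M)\big)^{1/3}.$$

**Lemma 6.2.** *Let $\mathcal T$ and $\mathcal T'$ be finite families of finite symmetric subsets of a Hilbert space. Suppose that each of these sets has $\gamma\le a$ and consists of points of norm at least $\sigma\ge0$. Let $0<\delta\le1/e$, and suppose that each $T'\in\mathcal T'$ lies in the closed $\delta$-neighbourhood of some $T\in\mathcal T$. Then*
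$$\gamma\Big(\bigcup\mathcal T'\Big)\le\gamma\Big(\bigcup\mathcal T\Big)+a-\frac\sigma2+\frac{Ca}{\log(1/\delta)}+C\sqrt{\delta\log(2|\mathcal T'|)}.$$

Thus an exponential increase in the number of sets costs about $a$. Iterating this produces $\log^*$.

**Proposition 6.3.** *Let $B,N,a\ge1$ and $0\le\sigma\le1$. Let $\Theta$ be countable and let $S\subset[0,1]$ have at most $BN^2$ points. Let $Z=\sum_iZ_i$ be a finite sum of independent centred processes on $\Theta\times S$ such that $|Z_i|\le B/\sqrt N$ and, for all $\theta,s,s'$,*
$$\sigma\le\|Z(\theta,s)\|_2\le B,\qquad\|Z(\theta,s)-Z(\theta,s')\|_2\le B|s-s'|^{1/2},\qquad\mathbb E\sup_\theta|Z(\theta,s)|\le a.$$
*Then, with $C$ depending only on $B$,*
$$\mathbb E\sup_{\theta,s}|Z(\theta,s)|\le(a-\sigma/2)\Lambda(N,a)+Ca.$$

### Proof of Proposition 6.3

We may assume $N$ large, since otherwise it suffices to sum over $s$. Put $m=\log\log N$.

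*Reduction of $S$.* Let $S'$ be a maximal $(1/\log N)$-separated subset of $S$, and let $S''$ be a maximal $(1/m)$-separated subset of $S'$. Replace each $s\in S$ by a nearest point $s'\in S'$. The differences $Z(\cdot,s)-Z(\cdot,s')$ have expected suprema at most $2a$ and variances at most $B^2/\log N$. By (A.3), the replacement costs at most $Ca$. Passing from $S'$ to $S''$ costs at most $Ca$ for the same reason.

We have $|S''|\le m+1$. If $a\ge m$, one more application of (A.3) gives the bound $Ca$. Assume from now on that $a<m$.

*Reduction to a Gaussian process.* Let $\mathcal Z_s=\{\pm Z(\theta,s):\theta\in\Theta\}\subset L^2(\mathbb P)$. For subsets of $\bigcup_s\mathcal Z_s$ with at most $N^{1/4}$ points, the error in Lemma 6.1 is at most $\epsilon=N^{-1/15}$.

If $\mathcal Z_s$ contained $\lceil N^{1/8}\rceil$ points at mutual distances at least $1/m$, Sudakov's inequality would give $\sqrt{\log N}\le Cm(a+\epsilon)\le Cm^2$, which is false for large $N$. Hence $\mathcal Z_s$ contains a symmetric $(1/m)$-net $T_s$ with at most $2N^{1/8}$ points, and $\gamma(T_s)\le a+\epsilon$.

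By (A.3), replacing each $Z(\theta,s)$, $s\in S''$, by a nearest point of $T_s$ costs at most $Ca$. The union of these nets has at most $N^{1/4}$ points. It therefore remains to bound $\gamma(\bigcup_{s\in S''}T_s)$. Note that $T_s$ lies within $B|s-s'|^{1/2}+1/m$ of $T_{s'}$.

*Iteration.* Put $z_0=\max(a,6B)$ and $z_{j+1}=e^{z_j}$. Let $L$ be the first index with $z_L^4\ge m$, so that $L\le\Lambda(N,a)+1$. For $j<L$ let $S_j$ be a maximal $z_j^{-4}$-separated subset of $S''$, and let $S_L=S''$. Then $|S_j|\le z_j^4+1$ for all $j\le L$.

Write $Q_j=\gamma(\bigcup_{s\in S_j}T_s)$. Gaussian concentration gives $Q_0\le a+\epsilon+C\sqrt{\log z_0}\le Ca$. For $j<L$, Lemma 6.2 applies with $\delta=2Bz_j^{-2}\le1/z_j$ and gives
$$Q_{j+1}\le Q_j+a+\epsilon-\frac\sigma2+\frac{Ca}{\log z_j}+\frac C{\sqrt{z_j}}.$$
The last two terms sum to at most $Ca$, and $\epsilon L\le C$. Hence $Q_L\le(a-\sigma/2)L+Ca$. □

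### Proof of Theorem 3.1

The function $\Phi(h)=\int_0^hK(u/h)\,d\phi(u)$ is continuous and nondecreasing. With $D_x(h)=\mathbb E\Delta_1(x,h)$, we have $D_x\asymp\Phi\asymp\phi$. Since $K(u/h)$ is nondecreasing in $h$, (H2) gives
$$0\le D_x(h')-D_x(h)\le A\{\Phi(h')-\Phi(h)\},\qquad h\le h'.$$
Put $g_h=\Delta_1(x,h)/D_x(h)$ and $s(h)=\Phi(h_n)/\Phi(h)\in(0,1]$. For $h\le h'$ in $\mathcal H_n$,
$$0\le g_h\le C\frac nNs(h),\qquad\mathbb Eg_h=1,\qquad\mathbb E|g_h-g_{h'}|\le2\frac{D_x(h')-D_x(h)}{D_x(h')}\le C\frac{s(h)-s(h')}{s(h)}.$$
Consequently
$$\sqrt NW_n\text{ has summands bounded by }C/\sqrt N\text{ and variances bounded by }C,\tag{6.1}$$
and its increment from $h$ to $h'$ has variance at most $C\{s(h)-s(h')\}$.

Choose $h_n=u_0\le\dots\le u_k=h_n'$ with $\Phi(u_{j+1})\le(1+1/N)\Phi(u_j)$. Since $\phi(h_n')/\phi(h_n)\le An$, this is possible with $k\le CN\log n\le CN^2$. Proposition 6.3 with $\sigma=0$ bounds the expected supremum of $\sqrt N|W_n|$ over this grid by $a\{\Lambda(N,a)+C\}$. As $N\le An$, this is at most $a\{\Lambda(n,a)+C\}$.

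It remains to control the oscillation between grid points. Let $P_n$ and $P$ be the empirical and true laws, and put $\rho_j=D_x(u_{j+1})/D_x(u_j)\le1+C/N$. For $h\in[u_j,u_{j+1}]$ we have $\rho_j^{-1}g_{u_j}\le g_h\le\rho_jg_{u_{j+1}}$. Hence
$$|W_n(x,l,h)-W_n(x,l,u_j)|\le(P_n-P)e_j+2Pe_j,\qquad e_j=\rho_j|\mathcal M_{x,l}\,g_{u_{j+1}}|-\rho_j^{-1}|\mathcal M_{x,l}\,g_{u_j}|.$$
Here $0\le e_j\le Cn/N$ and $Pe_j\le C/N$, so $\sqrt N(P_n-P)e_j$ has variance at most $C/N$.

Symmetrization, the contraction principle for $y\mapsto|y|$ and desymmetrization [10, Lemma 6.3 and Theorem 4.12], together with $|P(\mathcal M_{x,l}g_{u_j})|\le A$, give
$$\sqrt N\,\mathbb E\sup_{x,l}\Big|(P_n-P)\big(|\mathcal M_{x,l}\,g_{u_j}|\big)\Big|\le C\big(a+\sqrt{N/n}\big)\le Ca.$$
The same bound follows for $e_j$. By (A.3), $\sqrt N\,\mathbb E\max_j\sup_{x,l}|(P_n-P)e_j|\le Ca$, which completes the proof. □

The next lemma is a version, for triangular arrays, of a known criterion [1, 9, 17].

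**Lemma 6.4.** *Assume* (H1)–(H3) *and let $R_n=\sqrt N\|W_n\|_{\mathcal I_n}$. Then $R_n/\mathbb ER_n\to1$ in probability along any subsequence on which $\mathbb ER_n\to\infty$. The MDP holds on $(\mathcal I_n)$ at speed $v_n$ if and only if $\mathbb ER_n=o(\sqrt{v_n})$.*

### Proof of Theorem 3.2

By Lemma 6.4, the two principles at speed $v_n$ are equivalent to $a_n=o(\sqrt{v_n})$ and $b_n=o(\sqrt{v_n})$, respectively. Clearly $a_n\le b_n$. If $a_n=o(\sqrt{v_n})$, Theorem 3.1 with $a=\max(a_n,v_n^{1/4})$ gives
$$b_n=o\big(\sqrt{v_n}\,\{1+\Lambda(n,v_n)\}\big).$$
The sequence $v_n\{1+\Lambda(n,v_n)\}^2$ is again a speed. Indeed, since $N\ge\log n$, the quantity $\Lambda(n,v_n)$ is bounded when $v_n\ge\sqrt N$, and it never exceeds $1+\log^*N$. Both assertions follow. □

### The Basic Construction

The lower bounds use a tree of nested intervals. In each interval, many centres reshuffle the observations independently. A deterministic radius can exploit the choice of centre at only one level of the tree. A radius chosen from the data can exploit it at every level.

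Fix $t\ge1$ and an integer $L\ge1$. Put $\delta_0=1$ and
$$M_j=\lceil\exp(2t^2/\delta_j)\rceil,\qquad\delta_{j+1}=2^{-j-2}\delta_j/M_j,\qquad0\le j<L.$$
Then $\delta_j\le4^{-j}$. With $z=t^2/\delta_j\ge1$, we have $20t^2/\delta_{j+1}\le160z^2e^{2z}\le e^{20z}$. Therefore
$$\log^*(1/\delta_L)\le L+\log^*(20t^2).\tag{6.2}$$

A *word* of length $j\le L$ is a sequence $\tau=(c_0,\dots,c_{j-1})$ with $1\le c_i\le M_i$. There are at most $1/\delta_j$ such words. Let $J$ be the set of words of length $L$. To a word of length $j$ attach the interval $I_\tau=[s_\tau,s_\tau+\delta_j)$, where
$$s_\emptyset=0,\qquad s_{\tau c}=s_\tau+\delta_j/2+(c-1)\delta_{j+1}.$$
The intervals $I_{\tau c}$, $c\le M_j$, are disjoint subintervals of $I_\tau$.

Let $\omega=(\zeta_\tau)$ consist of independent uniform variables on $[0,1)$, one for each word. Define $U_\emptyset=\zeta_\emptyset$, $\Omega_\tau=\{U_\tau\in I_\tau\}$ and, for $\tau$ of length $j<L$,
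$$U_{\tau c}=\begin{cases}s_\tau+\delta_j\zeta_{\tau c}&\text{on }\Omega_\tau,\\ U_\tau&\text{elsewhere.}\end{cases}$$
Every $U_\tau$ is uniform on $[0,1)$.

Adjoin a state $\dagger$ at which all $U_\tau=+\infty$. Let $\omega_1,\dots,\omega_n$ be independent random elements of the enlarged space, independent of the signs $\varepsilon_i$, and put
$$\Sigma(\tau,s)=\sum_{i=1}^n\varepsilon_i\mathbb 1\{U_\tau(\omega_i)<s\}.$$

**Lemma 6.5.** *The following bounds hold with an absolute constant $C$.*

(i) *Suppose that $\sum_i\mathbb P(\omega_i\in\Omega_\tau)\le\nu\delta_j$ for every word $\tau$ of length $j<L$; the $\omega_i$ may be deterministic. Then, for each $s\in[0,1]$,*
$$\mathbb E\max_{\tau\in J}|\Sigma(\tau,s)|\le(t+C)\sqrt\nu.$$

(ii) *Suppose that each $\omega_i$ is a copy of $\omega$ with probability $\nu/n$ and equals $\dagger$ otherwise, and that $\nu\ge\delta_L^{-4}$. Then*
$$\mathbb E\max_{\tau\in J}\Sigma(\tau,s_\tau)\ge t(L-C)\sqrt\nu.$$

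### Proof of Theorem 3.3

*Choice of parameters.* We may assume $v_1\ge1$. Put $\phi_n=n^{\kappa-1}$, and call $k$ a *record* if $v_k\phi_k\le v_j\phi_j$ for all $j\le k$. For a record $k$, monotonicity of $(v_n)$ gives
$$v_k\min(1,\phi_k/\phi_n)\le v_n\qquad\text{for all }n.\tag{6.3}$$

The quantity $\Lambda(k,v_k)$ is unbounded along the records. To see this, take $n$ with $\Lambda(n,v_n)$ large, so that $v_n\le\log n$, and let $k$ minimize $v_k\phi_k$ over $k\le n$. Then $k$ is a record and $\phi_k\le\phi_n\log n$, which forces $k\ge\log n$. Since $v_k\le v_n$, we get $\Lambda(k,v_k)\ge\Lambda(n,v_n)-1$.

Let $J_0$ be a singleton and $n_0=1$. Given $J_0,\dots,J_{m-1}$, put $P_m=\prod_{i<m}|J_i|$, choose a record $n_m>n_{m-1}$, and set
$$\alpha_m=\frac{\sqrt{v_{n_m}}}{2^mP_m^2},\qquad t_m=\alpha_m\sqrt m,\qquad L_m=\Lambda(n_m,v_{n_m})-3,\qquad q_m=\Big(1+\frac1m\Big)P_m\phi_{n_m}.$$
Taking $\Lambda(n_m,v_{n_m})$ large enough, which makes $n_m$ and $v_{n_m}$ large, we ensure that
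$$L_m\ge m2^mP_m^2,\quad\alpha_m\ge\max(mP_m,v_{n_m}^{1/4}),\quad n_m^\kappa\ge m\log^4n_m,\quad q_m\le\frac{2^{-m-1}}{n_{m-1}}.\tag{6.4}$$
Let $J_m$ be the set $J$ of the basic construction with parameters $(t_m,L_m)$. Since $t_m^2\le v_{n_m}$, (6.2) gives $1/\delta_{L_m}\le\log n_m$. Finally put $q_0=1-\sum_{m\ge1}q_m>0$.

*The design.* Let $e_m$ and $e_{m,\tau}$, for $m\ge0$ and $\tau\in J_m$, be orthonormal vectors. Put $\rho_m=8^{-m^2}$ and $\theta_m=2^{-m-1}/|J_m|$, and define the compact set
$$\mathcal J=\Big\{x=\sum_{m\ge0}\sqrt{\rho_m}\,e_{m,x_m}:x_m\in J_m\Big\}.$$

To generate $X$, draw a *type* $m$ with probability $q_m$ and a uniform *prefix* $\xi\in\prod_{i<m}J_i$. Independently of $\xi$, draw $(\eta_\tau)_{\tau\in J_m}$ as follows. With probability $m/(m+1)$, all $\eta_\tau$ equal one uniform variable on $[-1,0)$, and we call the observation *passive*. Otherwise $\eta_\tau=U_\tau(\omega)$, and we call it *active*. For $m=0$, the single $\eta_\tau$ is uniform on $[0,1)$. Set
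$$X=\sum_{i<m}\sqrt{\rho_i}\,e_{i,\xi_i}+\sqrt{\rho_m}\,V,\qquad V=ye_m-\frac{\theta_m}2\sum_{\tau\in J_m}\eta_\tau e_{m,\tau},$$
where $y>0$ is chosen so that $\|V\|^2=2$. For $x\in\mathcal J$,
$$\|X-x\|^2=2\sum_{i<m}\rho_i\mathbb 1\{\xi_i\ne x_i\}+\rho_m(3+\theta_m\eta_{x_m})+\sum_{i>m}\rho_i.\tag{6.5}$$

The law of (6.5) does not depend on $x$, has no atoms, and charges every neighbourhood of $0$. Thus $F_x=\phi$ on $\mathcal J$, and (H1)–(H3) hold with $A=1$ for large $n$. Since (6.5) involves finitely many coordinates of $x$, suprema over $\mathcal J$ equal those over a countable dense subset. With $\varepsilon_i=\operatorname{sign}Y_i$,
$$n\phi(h)W_n(x,h)=\sum_{i=1}^n\varepsilon_i\mathbb 1\{\|X_i-x\|\le h\}.\tag{6.6}$$
For each type $m\ge1$ and each prefix, the passive observations have probability $\phi_{n_m}$ and the active ones have probability $\phi_{n_m}/m$.

*Proof of* (i). Fix $n$, $h\ge h_n$ and $m\ge1$. Fix also $(x_i)_{i<m}$ and a prefix $\xi$; there are $P_m^2$ such choices. By (6.5), an observation of type $m$ and prefix $\xi$ lies in the ball if and only if $\eta_{x_m}\le s$, for a threshold $s$ that does not depend on $(x_i)_{i\ge m}$.

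If $s<0$, this event does not depend on $x_m$ and has probability at most $\min(\phi(h),\phi_{n_m})$. If $s\ge0$, it contains all the passive observations of this type and prefix, so $\phi(h)\ge\phi_{n_m}$. Lemma 6.5(i) then applies to the active ones with $\nu=n\phi_{n_m}/m$. In both cases, the expected maximum over $x_m$ of the absolute contribution to (6.6) is at most
$$(\alpha_m+C)\sqrt{n\min(\phi(h),\phi_{n_m})}.\tag{6.7}$$

Type $m$ therefore contributes at most $CP_m^2\alpha_m\min(1,\phi_{n_m}/\phi_n)^{1/2}$ to $a_n$. Type $0$ contributes at most $1$. By (6.3) and dominated convergence,
$$a_n\le1+C\sum_{m\ge1}\min\big(P_m^2\alpha_m,\ 2^{-m}\sqrt{v_n}\big)=o(\sqrt{v_n}).$$
Lemma 6.4 gives (i).

*Proof of* (ii) *and* (iii). Let $n=n_m$ and $m\to\infty$. Given $x$, formula (6.5) divides the observations into three groups.

1. Those of type greater than $m$ whose prefix begins with $(x_i)_{i<m}$ are at squared distance at most $(2+o(1))\rho_m$.
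2. Those of type $m$ with prefix $(x_i)_{i<m}$ are at squared distance $(3+o(1))\rho_m$.
3. All others are at squared distance at least $2\rho_{m-1}$, and $\rho_{m-1}/\rho_m\to\infty$.

By (6.4), all types greater than $m$ together have probability at most $1/n$. Their contribution to (6.6) thus has expected supremum at most $1$. The passive part of the second group has probability $\phi_n>1/n$. Hence $h_n$ corresponds, for the second group, to a threshold in $[-1,0]$, and $h_n^2\sim3\rho_m$.

For large $m$, it follows that no ball with radius in $\mathcal H_n$ meets the third group. Moreover, $\mathcal H_n$ contains the radii corresponding to all thresholds $s\in[0,1]$, and $\phi(h)\le(1+2/m)\phi_n$ at these radii.

Fix $h\in\mathcal H_n$. For each of the $P_m$ prefixes, the maximum over $x_m$ of the absolute contribution of the second group has mean at most $(\alpha_m+C)\sqrt N$, by (6.7). It has variance at most $2N$, by (A.4). So (A.5) and (6.4) give
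$$a_n\le\alpha_m+C+2P_m=(1+o(1))\alpha_m.$$

Now fix one prefix and apply Lemma 6.5(ii) with $\nu=N/m\ge\log^4n\ge\delta_{L_m}^{-4}$. The passive observations contribute at most $\sqrt N$ in mean, so
$$b_n\ge\frac{t_m(L_m-C)\sqrt{N/m}-\sqrt N-1}{(1+2/m)\sqrt N}=(1-o(1))\alpha_mL_m.\tag{6.8}$$
By (6.4), $b_n\ge(1-o(1))m\sqrt{v_n}$. Lemma 6.4 gives (ii).

Since $v_n^{1/4}\le\alpha_m\le v_n^{1/2}$, we have $\Lambda(n,\alpha_m)=L_m+O(1)$. If $a_n\le c\alpha_m$ infinitely often for some $0<c<1$, Theorem 3.1 with $a=c\alpha_m$ would contradict (6.8). Thus $a_n\sim\alpha_m$, and Theorem 3.1 together with (6.8) gives (iii). □

### Proof of Corollary 4.1

Let $a_n^0$ and $b_n^0$ be the quantities $a_n$ and $b_n$ for $W_n^0$. The first assertion of Lemma 6.4 and the hypothesis on $W_n^0$ give $a^0_n=o(\sqrt N)$. Theorem 3.1 with $a=\max(a_n^0,N^{1/4})$ then gives $b_n^0=o(\sqrt N)$. By (A.1), for each $\epsilon>0$ there is $c>0$ such that
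$$\mathbb P(\|W^0_n\|_{\mathcal H_n}>\epsilon)\le e^{-cN}$$
for large $n$. This is negligible at speed $v_n$.

When $1+W_n^0>0$, we have $\widehat r^{\,l}_n-r^l=(W_n+B_n)/(1+W_n^0)$. Since the limit in (2.1) is continuous in $\lambda$, (2.1) holds for the estimator on a given $(\mathcal I_n)$ if and only if it holds for $W_n$. Theorem 3.2 gives the first claim. In Theorem 3.3 we have $B_n=0$, and $a_n^0\le2a_n=o(\sqrt N)$ by symmetrization. The same argument gives the second claim. □

### Proof of Theorem 4.2

Put $\ell=\log^*n$, which we may assume large.

*Upper bound.* Let $Z(\pi,k/n)=2S_k^\pi/\sqrt n$ and $a=\max_k\mathbb E\max_\pi|Z(\pi,k/n)|$. Then $a\ge1$, because $\mathbb E|S_n^\pi|\ge\sqrt{n/3}$. Put $k_0=\lceil n/\sqrt\ell\rceil$.

On the range $k\ge k_0$, Proposition 6.3 applies with $B=2$, $N=n$ and $\sigma=\ell^{-1/4}$. If $a\ge\sqrt\ell$, it gives the bound $a(\ell-\log^*\ell+C)$. If $a<\sqrt\ell$, it gives $a(\ell-\ell^{1/4}/2+C)$, which implies the same bound.

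On the range $k\le k_0$, apply the proposition to $Z\sqrt{n/k_0}$, with $N=k_0$, $s=k/k_0$ and $\sigma=0$. The bound $a$ is replaced by $a\sqrt{n/k_0}\ge\ell^{1/4}/2$. Scaling back, we again get $a(\ell-\log^*\ell+C)$.

The maxima of $|Z|$ over the two ranges have bounded variances, by (A.2) and $|Z|\le2\sqrt n$. Combining them by (A.5) gives $\Gamma_n\le\ell-\log^*\ell+C$.

*Lower bound.* Use the basic construction with $t=\ell$ and $L=\ell-\log^*\ell-3$. By (6.2), $1/\delta_L\le\log n$, so there are at most $2\log n$ words. Let the $\omega_i$ be independent copies of $\omega$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-1/n$,
$$\big|\#\{i:U_\tau(\omega_i)<s\}-ns\big|\le\sqrt n\log n\qquad\text{for all words }\tau\text{ and all }s\in[0,1].\tag{6.9}$$
Since $|\Sigma|\le n$, Lemma 6.5(ii) provides a realization of $(\omega_i)$ that satisfies (6.9) and
$$\mathbb E_\varepsilon\max_{\tau\in J}|\Sigma(\tau,s_\tau)|\ge t(L-C)\sqrt n.$$
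Fix this realization. For $\tau\in J$, let $\pi_\tau$ arrange the values $U_\tau(\omega_i)$ in increasing order, and let $\Pi=\{\pi_\tau:\tau\in J\}$. Each $\Sigma(\tau,s)$ is a partial sum along $\pi_\tau$. So the numerator in the definition of $\Gamma_n$ is at least $t(L-C)\sqrt n$.

By (6.9), Lemma 6.5(i) applies with $\nu=n+2\sqrt n\log^2n$. Also, $S_k^{\pi_\tau}$ and $\Sigma(\tau,k/n)$ differ by a sum of at most $\sqrt n\log n$ independent signs. The denominator is therefore at most
$$(t+C)\sqrt\nu+|J|(\sqrt n\log n)^{1/2}\le(t+C)\sqrt n.$$
As $L\le t$, the ratio is at least $L-C$. □

## 7. PROOF OF THE TECHNICAL LEMMAS

### Proof of Lemma 6.1

We follow [4]. For $\lambda>0$, the function $y\mapsto\lambda^{-1}\log\sum_ke^{\lambda y_k}$ is within $\lambda^{-1}\log M$ of $\max_ky_k$. Its third derivative in a direction $z$ is bounded by $8\lambda^2\max_k|z_k|^3\le8\lambda^2\sum_k|z_k|^3$.

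Replace the summands one at a time by independent centred Gaussian vectors with the same covariances. The terms of orders one and two in Taylor's formula cancel. The absolute third moments of all coordinates of all summands, original or Gaussian, add up to at most $CM\beta V$. The total error is thus at most $\lambda^{-1}\log(2M)+C\lambda^2M\beta V$. Optimize over $\lambda$. □

### Proof of Lemma 6.2

Fix $T'\in\mathcal T'$ and a corresponding $T\in\mathcal T$. Let $\mu$ be a majorizing measure on $T$, as in Theorem A.2. Since $\int_\delta^{\sqrt\delta}dr/r=\frac12\log(1/\delta)$, each $f\in T$ has a radius $r(f)\in[\delta,\sqrt\delta]$ with
$$r(f)\sqrt{\log\frac1{\mu(B(f,r(f)))}}\le\frac{Ca}{\log(1/\delta)}.\tag{7.1}$$
Go through these balls in order of decreasing radius, and keep each one that is disjoint from those already kept. This gives disjoint balls $B(f_k,r_k)$ whose doubles cover $T$. Their masses $p_k$ satisfy $\sum_kp_k\le1$. The cells $E_k=T'\cap B(f_k,3r_k)$ cover $T'$, and we discard the empty ones.

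The variable $D_k=\max_{f\in E_k}G(f-f_k)$ is a $3r_k$-Lipschitz function of a standard Gaussian vector, so its standard deviation is at most $3r_k$. If $f_k\ne0$, the symmetry of $T'$ and of $G$ gives
$$a\ge\mathbb E\max_{f\in E_k}|G(f)|\ge2\,\mathbb E\big[(G(f_k)+D_k)\mathbb 1\{G(f_k)>0\}\big]\ge\mathbb E|G(f_k)|+\mathbb ED_k-3r_k.$$
The last step is the Cauchy–Schwarz inequality for the covariance of $D_k$ and the indicator. Hence
$$\mathbb ED_k\le a-\sigma/2+3\sqrt\delta.$$
This also holds if $f_k=0$, since then $\sigma=0$ and $\mathbb ED_k\le\gamma(T')$.

Let $u>0$. By Gaussian concentration and a union bound, with probability at least $1-e^{-u}$, every cell of every $T'\in\mathcal T'$ satisfies
$$D_k\le\mathbb ED_k+3r_k\sqrt{2\{\log(|\mathcal T'|/p_k)+u\}}.$$
Using (7.1) and integrating in $u$, the expected maximum of $D_k$ over all cells is at most
$$a-\frac\sigma2+\frac{Ca}{\log(1/\delta)}+C\sqrt{\delta\log(2|\mathcal T'|)}.$$
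The lemma follows, because $G(f)\le G(f_k)+D_k$ on $E_k$ and $f_k\in\bigcup\mathcal T$. □

### Proof of Lemma 6.4

By (6.1) and (A.2), $\operatorname{Var}R_n\le C(1+\mathbb ER_n)$. This proves the first assertion. Since $\sigma_n$ is bounded, the MDP implies that $R_n/\sqrt{v_n}=w_n\|W_n\|_{\mathcal I_n}\to0$ in probability. The first assertion then forces $\mathbb ER_n=o(\sqrt{v_n})$.

Conversely, suppose that $\mathbb ER_n=o(\sqrt{v_n})$. Apply (A.1) with $y=\lambda\sqrt{v_n}-\mathbb ER_n$ and $\beta=C/\sqrt N$. Both $\beta y$ and $\beta\,\mathbb ER_n$ tend to $0$, which gives the upper bound in (2.1).

For the lower bound we may assume $\sigma>0$. Choose indices at which $Z_n=\sqrt NW_n$ has variance tending to $\sigma^2$. The summands of $\sqrt{v_n}Z_n$ tend to $0$ uniformly, so
$$v_n^{-1}\log\mathbb E\exp(\theta\sqrt{v_n}Z_n)\to\theta^2\sigma^2/2\qquad\text{for every real }\theta.$$
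The Gärtner–Ellis theorem completes the proof. □

### Proof of Lemma 6.5

(i) For $s=1$ the sum does not depend on $\tau$, and the bound is immediate. Let $s<1$. The words of length less than $L$ whose intervals contain $s$ form a chain $\tau^0=\emptyset,\tau^1,\dots,\tau^k$.

Given $\tau\in J$, let $\tau^j$ be the last word of the chain that is a prefix of $\tau$, and let $c$ be the next letter of $\tau$. Then
$$\mathbb 1\{U_\tau<s\}=\mathbb 1\{U_{\tau^jc}<s\}.$$
Indeed, either $\tau=\tau^jc$, or all further resampling takes place inside $I_{\tau^jc}$, which lies on one side of $s$. Write
$$\mathbb 1\{U_{\tau^jc}<s\}=f_j+\chi_{j,c},\qquad f_j=\mathbb 1\{U_{\tau^j}<s_{\tau^j}\}+\tfrac12\mathbb 1_{\Omega_{\tau^j}},\qquad|\chi_{j,c}|=\tfrac12\mathbb 1_{\Omega_{\tau^j}}.$$
We have $|f_0|\le\mathbb 1_{\Omega_\emptyset}$ and $|f_{j+1}-f_j|\le\mathbb 1_{\Omega_{\tau^j}}$. Hence
$$\mathbb E\max_j\Big|\sum_i\varepsilon_if_j(\omega_i)\Big|\le\sqrt\nu+\sum_j\sqrt{\nu\delta_j}\le C\sqrt\nu.$$

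Let $R_j=\max_c|\sum_i\varepsilon_i\chi_{j,c}(\omega_i)|$. The sub-Gaussian maximal inequality, applied given the $\omega_i$, and Jensen's inequality give
$$\mathbb ER_j\le\sqrt{\tfrac12\nu\delta_j\log(2M_j)}\le(t+1)\sqrt\nu.$$
By (A.4), $\operatorname{Var}R_j\le\nu\delta_j$. So (A.5) gives $\mathbb E\max_jR_j\le(t+C)\sqrt\nu$, which proves (i).

(ii) Let $\psi_\tau=\mathbb 1\{U_\tau<s_\tau\}$, and let $G$ be isonormal on $L^2$ of the law of $\omega$. The variables $\nu^{-1/2}\Sigma(\tau,s_\tau)$ have the same covariances as the $G(\psi_\tau)$. Since $|J|\le\nu^{1/4}$, Lemma 6.1 shows that it suffices to prove $\mathbb E\max_{\tau\in J}G(\psi_\tau)\ge t(L-C)$.

We have $\psi_\emptyset=0$. For $\tau$ of length $j<L$, put $p_{\tau c}=(s_{\tau c}-s_\tau)/\delta_j\in[\frac12,\frac12+2^{-j-2}]$. Then
$$\psi_{\tau c}-\psi_\tau=p_{\tau c}\mathbb 1_{\Omega_\tau}+\chi_{\tau c},\qquad\chi_{\tau c}=\mathbb 1_{\Omega_\tau}\big(\mathbb 1\{\zeta_{\tau c}<p_{\tau c}\}-p_{\tau c}\big).$$
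The functions $\chi_{\tau c}$ are mutually orthogonal over the whole tree, as one sees by integrating first the variable $\zeta$ of the longer word. So the $G(\chi_{\tau c})$ are independent, with standard deviations at least $\frac12\sqrt{\delta_j}(1-4^{-j-1})$.

Descend the tree, choosing at each step the letter $c$ that maximizes $G(\chi_{\tau c})$. The expected maximum of $M$ independent standard normal variables is at least $\sqrt{2\log M}-C$. The expected gain at step $j$ is therefore at least $(1-4^{-j-1})t-C\sqrt{\delta_j}$. The terms $p_{\tau c}G(\mathbb 1_{\Omega_\tau})$ cost in total at most
$$\sum_j\mathbb E\max_{\tau\text{ of length }j}|G(\mathbb 1_{\Omega_\tau})|\le\sum_j\sqrt{2\delta_j\log(2/\delta_j)}\le C.$$
Summing over $j<L$ gives (ii). □

## APPENDIX A

**Theorem A.1** (Klein and Rio [8, Theorem 1.1 and Corollary 1.1]). *Let $R$ be the supremum, over a countable index set, of the absolute value of a sum of independent centred processes. Suppose that the summands are bounded by $\beta$, and that the sum has variance at most $V$ at every index. Then, for $y>0$,*
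$$\mathbb P(R\ge\mathbb ER+y)\le\exp\Big(-\frac{y^2}{2V+4\beta\,\mathbb ER+3\beta y}\Big),\tag{A.1}$$
$$\operatorname{Var}R\le V+2\beta\,\mathbb ER.\tag{A.2}$$

If $R_1,\dots,R_M$ are such suprema with $\mathbb ER_k\le\mu$, a union bound and integration of (A.1) give
$$\mathbb E\max_kR_k\le2\mu+C\sqrt{V\log(2M)}+C\beta\log(2M).\tag{A.3}$$
If the pairs $(\varepsilon_i,\omega_i)$ are independent and every $f$ in a finite class satisfies $|f|\le\mathbb 1_\Omega$, the Efron–Stein inequality gives
$$\operatorname{Var}\max_f\Big|\sum_i\varepsilon_if(\omega_i)\Big|\le\sum_i\mathbb P(\omega_i\in\Omega).\tag{A.4}$$
For arbitrary square integrable variables,
$$\mathbb E\max_kR_k\le\max_k\mathbb ER_k+\sum_k(\operatorname{Var}R_k)^{1/2}.\tag{A.5}$$

**Theorem A.2** (Talagrand [15]; see also [10, Chapter 12]). *Every finite subset $T$ of a Hilbert space carries a probability measure $\mu$ such that*
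$$\max_{f\in T}\int_0^\infty\sqrt{\log\frac1{\mu(B(f,r))}}\,dr\le C\gamma(T),$$
*where $B(f,r)$ is the closed ball and $C$ is absolute.*

We also used Sudakov's inequality [10, Theorem 3.18]: if the points of $T$ are at mutual distances at least $r$, then $r\sqrt{\log|T|}\le C\gamma(T)$.

## REFERENCES

1. M. A. Arcones, "Moderate deviations of empirical processes," in *Stochastic Inequalities and Applications*, Progr. Probab. **56** (Birkhäuser, Basel, 2003), pp. 189–212.
2. N.-E. Berrahou, S. Bouzebda, and L. Douge, "Functional uniform-in-bandwidth moderate deviation principle for the local empirical processes involving functional data," Math. Methods Statist. **33** (2024).
3. V. I. Bogachev, *Gaussian Measures* (Amer. Math. Soc., Providence, RI, 1998).
4. S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213 (2005).
5. U. Einmahl and D. M. Mason, "Uniform in bandwidth consistency of kernel-type function estimators," Ann. Statist. **33**, 1380–1403 (2005).
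6. F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis* (Springer, New York, 2006).
7. L. Kara-Zaitri, A. Laksaci, M. Rachdi, and P. Vieu, "Uniform in bandwidth consistency for various kernel estimators involving functional data," J. Nonparametr. Stat. **29**, 85–107 (2017).
8. T. Klein and E. Rio, "Concentration around the mean for maxima of empirical processes," Ann. Probab. **33**, 1060–1077 (2005).
9. M. Ledoux, "Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi," Ann. Inst. H. Poincaré Probab. Statist. **28**, 267–280 (1992).
10. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, Berlin, 1991).
11. W. V. Li and Q.-M. Shao, "Gaussian processes: inequalities, small ball probabilities and applications," in *Handbook of Statistics* **19** (North-Holland, Amsterdam, 2001), pp. 533–597.
12. Q. Liu and S. Zhao, "Pointwise and uniform moderate deviations for nonparametric regression function estimator on functional data," Statist. Probab. Lett. **83**, 1372–1381 (2013).
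13. D. Louani and S. M. Ould Maouloud, "Large deviation results for the nonparametric regression function estimator on functional data," Math. Methods Statist. **21**, 298–313 (2012).
14. F. Portier, "A uniform relative deviation inequality for VC-subgraph classes," arXiv:2607.11719 (2026).
15. M. Talagrand, "Regularity of Gaussian processes," Acta Math. **159**, 99–149 (1987).
16. D. Varron and I. Van Keilegom, "Uniform in bandwidth exact rates for a class of kernel estimators," Ann. Inst. Statist. Math. **63** (2011); arXiv:1201.5507.
17. L. Wu, "Large deviations, moderate deviations and LIL for empirical processes," Ann. Probab. **22**, 17–27 (1994).
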